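# Block-sparse Recovery Beyond Group Lasso: Reaching the Uniqueness Limit on Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block-sparse recovery when the blocks of the measurement matrix span independent random subspaces, with arbitrary correlations inside each block. To recover every vector supported on $s$ out of $k\gg s$ long blocks of size $d$, group lasso needs about $4sd$ measurements, although $2sd$ determine the vector. We close this gap for sufficiently long blocks. If $d\ge Cs^4\log k$, a polynomial-time algorithm recovers all $s$-block-sparse vectors from exactly $2sd$ measurements. More generally, fix an integer $t\ge1$. If $d\ge Cs^{2t-2}\log k$, the algorithm finds all $s$-block-sparse solutions of a system with $((1+1/t)^2+\epsilon)sd$ equations, for every right-hand side and stably under noise. The case $t=1$ matches group lasso, and the leading factor tends to one as $t$ grows. The proof combines a weak regularity lemma with an inequality from free probability.

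## 1 Introduction

Suppose we observe $y=\Phi x+e\in\mathbb R^m$, where $\Phi=[\Phi_1,\dots,\Phi_k]$ consists of $k\ge2$ blocks with $d$ linearly independent columns each. The error $e$ is arbitrary, and $x$ is $s$-block-sparse, meaning that at most $s$ of its blocks $x_i$ are nonzero. We want one matrix to serve for all such $x$.

For a generic matrix and $k\ge 2s$, noiseless measurements determine every such $x$ exactly when $m\ge 2sd$. The known efficient methods need more. Garg and Khandekar [11] showed that correlations inside a block are not the obstacle. With the right kernels, group lasso and iterative hard thresholding depend only on the subspaces spanned by the blocks. They gave recovery conditions on these subspaces and tested their algorithms on random ones.

We ask how many blocks *any* efficient algorithm can recover on such a design. On random subspaces, the conditions of [11] require more than $40sd$ measurements. A sharp analysis brings group lasso down to about $4sd$ [17], and it fails below that value.

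We show that for long blocks there is no gap between efficient recovery and uniqueness. Our algorithm also works below $2sd$, where it lists all solutions. To our knowledge, it is the first polynomial-time algorithm that recovers all block-sparse vectors from Gaussian measurements at the uniqueness limit when $s\ll k$. The price is a block size polynomial in $s$ and a running time with a large constant exponent.

Section 2 gives definitions and reviews earlier work. Section 3 states the results and the algorithm, and Section 4 concludes. The main proofs appear as supplementary material after the references.

## 2 Preliminaries and Related Work

### 2.1 Kernel block RIP

Let $W_i$ be the column space of $\Phi_i$, and let $P_i$ be the orthogonal projection onto it. For $R\subseteq[k]$, let $Q_R$ project onto the orthogonal complement of $\sum_{i\in R}W_i$. We write $\|\cdot\|$ for Euclidean and operator norms, and set

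$$r=m/d,\qquad \tau=1/r,\qquad \|x\|_\Phi^2=\sum_i\|\Phi_ix_i\|^2 .$$

The *kernel block isometry constant* $\delta_s$ of [11] is the least $\delta$ for which $\|\Phi x\|^2/\|x\|_\Phi^2\in[1-\delta,1+\delta]$ on nonzero $s$-block-sparse vectors. It is a basis-free form of the block isometry constant of Eldar and Mishali [8]. In [11], the program

$$\min\sum_i\|\Phi_ix_i\|\quad\text{subject to}\quad \Phi x=y \tag{1}$$

is shown to be exact when $\delta_{2s}<\sqrt2-1$. A thresholding algorithm is shown to converge when $\delta_{3s}<(\sqrt5-1)/2$.

### 2.2 Random designs

**Definition 2.1 (Random design)** *The matrix $\Phi$ is a random design if $W_1,\dots,W_k$ are independent, uniformly distributed $d$-dimensional subspaces of $\mathbb R^m$. Their bases $\Phi_i$ are arbitrary.*

This covers i.i.d. Gaussian matrices and the correlated blocks in the experiments of [11]. In proofs we realize $W_i$ as the range of an $m\times d$ matrix $\Psi_i$ with independent $N(0,1/m)$ entries.

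**Lemma 2.1** *For each $\bar\gamma<1$ there are $\alpha,C>0$ with the following property. If $d\ge C\log k$, then with probability at least $1-e^{-m/C}$,*

$$\alpha\|x\|_\Phi^2\le\|\Phi x\|^2\le\alpha^{-1}\|x\|_\Phi^2$$

*for all $x$ supported on at most $\bar\gamma r$ blocks. In particular, the nonzero eigenvalues of $\sum_{i\in R}P_i$ lie in $[\alpha,1/\alpha]$ whenever $|R|\le\bar\gamma r$.*

*Proof.* Put $\delta=(1-\sqrt{\bar\gamma})/2$. The singular values of $[\Psi_i]_{i\in R}$ are within $\sqrt{\bar\gamma}+\delta$ of one, except with probability $2e^{-\delta^2m/2}$. Take a union bound over the at most $(k+1)^r$ sets $R$. Then compare the bound for $R$ with the bounds for its singletons. ∎

### 2.3 The limit of group lasso

Stojnic, Parvaresh and Hassibi [18] proved that sum-of-norms minimization approaches the uniqueness limit for long Gaussian blocks when $m/(kd)\to1$. For general aspect ratios, the sufficient condition for recovering all vectors becomes $m>4sd(1-s/k)$ as $d\to\infty$ [17]. As a baseline, we record why longer blocks cannot improve the factor four.

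**Lemma 2.2** *Let $s$, $k/s$ and $d/\log k$ tend to infinity, with $sd/m\to\gamma\in(1/4,1)$. With probability tending to one, (1) fails for some $s$-block-sparse vector.*

*Proof.* We may take $\Phi_i=\Psi_i$. Then $\|\Phi_ix_i\|=(1+o(1))\|x_i\|$ uniformly. Let $x$ be a unit least singular vector of the first $s$ blocks. It is uniformly distributed, so $\sum_i\|x_i\|\sim\sqrt s$, while $\|\Phi x\|\to1-\sqrt\gamma$.

The remaining blocks have least singular value $(1+o(1))\sqrt{k\tau}$. They therefore represent $\Phi x$ by a vector $x'$ with

$$\sum_i\|x_i'\|\le\sqrt k\,\|x'\|\le(1+o(1))\sqrt s\,(1-\sqrt\gamma)/\sqrt\gamma .$$

Since $\gamma>1/4$, this is smaller than the cost of $x$. ∎

### 2.4 Other approaches

If the matrix may be designed, Reed–Solomon constructions attain the uniqueness limit in exact arithmetic [2]. If the signal is independent of a Gaussian matrix, approximate message passing with James–Stein shrinkage approaches $sd$ measurements for long blocks [7]. Neither result covers all signals on a random design. For general matrices, Lin, Mirrokni and Woodruff [15] prove a conditional barrier for sparse least squares in terms of the restricted condition number. Abo Khamis et al. [1] introduced list versions of sparse approximation, bounded the list sizes, and asked for algorithms.

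We borrow several ideas. The search procedure uses the weak regularity method of Frieze and Kannan [10], which was applied to decoding in [13]. Our norm estimates are modeled on the inequalities of Haagerup [12] and Junge, Parcet and Xu [14]. The vectors in the main inequality are patterned on message-passing iterates.

## 3 Our Results

We count real arithmetic operations. Singular value decompositions and roots of bounded-degree polynomials are treated as primitives.

### 3.1 Finding all block-sparse solutions

**Theorem 3.1 (Stable list recovery)** *Fix an integer $t\ge1$ and $0<\gamma<(t/(t+1))^2$. There are a constant $C$ and a randomized algorithm running in time $(mk)^C$ with the following property. Suppose that*

$$sd\le\gamma m,\qquad d\ge C\,(m/d)^{2t-2}\log k .$$

*With probability at least $1-e^{-d/C}$ over the random design, the following holds for every $y\in\mathbb R^m$. The algorithm outputs a list of $s$-block-sparse vectors. With probability at least $1-2^{-m}$ over its own coins, the list contains, for every $s$-block-sparse $x$, a vector $\hat x$ with*

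$$\|\hat x-x\|_\Phi\le C\,\|y-\Phi x\| .$$

In particular, the list contains every $s$-block-sparse solution of $y=\Phi x$. Both the signal and the noise may depend on $\Phi$. Every $\gamma<1$ is allowed for a suitable $t$. This cannot extend to $\gamma=1$, where each of the $\binom ks$ supports carries a solution.

**Corollary 3.2 (Recovery at the uniqueness limit)** *Let $m\le4sd$ and $\epsilon>0$. The following hold in polynomial time, with probabilities as in Theorem 3.1.*

1. *If $m\ge2sd$ and $d\ge Cs^4\log k$, every $s$-block-sparse $x$ is recovered exactly from $\Phi x$.*
2. *If $m\ge(2+\epsilon)sd$ and $d\ge C_\epsilon s^4\log k$, every such $x$ is recovered from $\Phi x+e$ with $\|\hat x-x\|_\Phi\le C_\epsilon\|e\|$.*
3. *If $m\ge(9/4+\epsilon)sd$, then $d\ge C_\epsilon s^2\log k$ suffices for the conclusion of part 2.*

*Proof.* Take $t=3$ in parts 1 and 2, since $1/2<9/16$, and take $t=2$ in part 3. Output the list element with the smallest residual. In part 1, any $2s$ of the subspaces are almost surely independent, so the solution is unique. In parts 2 and 3, Lemma 2.1 applies to $2s$ blocks. Its upper bound shows that the smallest residual is $O(\|e\|)$, and its lower bound gives the claim. ∎

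### 3.2 Relationship with group lasso

For $m=O(sd)$, Theorem 3.1 gives the following trade-off.

| $t$ | $m/(sd)$ is any constant above | block size of order |
|---|---|---|
| 1 | $4$ | $\log k$ |
| 2 | $9/4$ | $s^2\log k$ |
| 3 | $16/9$ | $s^4\log k$ |
| general | $(1+1/t)^2$ | $s^{2t-2}\log k$ |

The first row is the threshold of (1). The later rows use products of projections, such as $\langle y,P_iP_jP_ly\rangle$, with up to $2t-1$ free indices. These products reveal groups of blocks in which the support is unusually dense or unusually rare. We guess these densities, reweight the blocks, and repeat. The central step of the proof shows that this process cannot stall before it has found blocks that explain $y$.

### 3.3 The algorithm

Fix $\varepsilon>0$ such that $\bar\gamma=\gamma+4\varepsilon<(t/(t+1))^2$. Let $\alpha$ be given by Lemma 2.1. If $r$ is below a constant $r_0$, we solve least squares on all supports of size at most $s$. Otherwise we use the following subroutine.

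**Proposition 3.3 (Candidates)** *For every $\eta\in(0,\varepsilon]$ there is $\eta_1>0$ such that the following holds under the hypotheses of Theorem 3.1, with the stated probability over the design, when $r_0$ and $C$ are large enough.*

*Given any $T\subseteq[k]$ and unit vector $u$, one can compute in polynomial time a family $\mathcal H(T,u)$ of supersets of $T$. Whenever $|S\cup T|\le(\gamma+\varepsilon)r$ and $\|Q_{S\cup T}u\|\le\eta_1$, some $H\in\mathcal H(T,u)$ satisfies*

$$\|Q_Hu\|\le\eta,\qquad |H\setminus(S\cup T)|\le\eta r .$$

Put $\eta_0=\alpha\sqrt\varepsilon/8$. The value of $\eta$ is fixed in Section E.

**Algorithm 1** *One trial*

Start with $T=\emptyset$ and record the zero vector. Repeat the following $\lceil r\rceil$ times, stopping if $Q_Ty=0$.

1. Set $G=T$. For $\lfloor\varepsilon r\rfloor$ steps, add to $G$ a block maximizing $\|P_iQ_Gy\|$.
2. If $\|Q_Gy\|\le\eta_0\|Q_Ty\|$, compute a least-squares fit $x^G$ on $G$. Add one block $i\in G\setminus T$ to $T$, chosen with probability proportional to $\|\Phi_ix_i^G\|^2$.
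3. Otherwise, replace $T$ by a uniformly random member of $\mathcal H(T,Q_Ty/\|Q_Ty\|)$.
4. Record a least-squares fit on $T$, truncated to its $s$ blocks with largest $\|\Phi_ix_i\|$.

The final list collects the records of polynomially many independent trials.

## 4 Conclusions

On random designs with long blocks, the factor-two gap between group lasso and uniqueness can be removed in polynomial time. All block-sparse solutions can still be found with nearly as few equations as active coordinates. As in [11], the guarantees do not depend on conditioning inside the blocks.

The algorithm is not practical in its present form. We also do not prove that the block sizes in Theorem 3.1 are necessary. It remains open whether any efficient algorithm improves the factor four when $\log k\ll d\ll s\ll\sqrt k$.

# Supplementary Material

Throughout, $\ell=2t-1$ and $\varrho=\bar\gamma^{-1/2}>1+1/t$. The hypothesis on $d$ says that $m\ge Cr^\ell\log k$. "With high probability" means with probability at least $1-e^{-d/C}$, once $r_0$ and $C$ are large in terms of the constants in the statement.

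## A The free model

Give each point of $[k]$ measure $\tau$. Integrals and the norm $\|\cdot\|_2$ refer to this measure and its products.

A *section* of $h:[k]^n\to\mathbb R$ is obtained by fixing any number of arguments, possibly none or all. A *slice* fixes exactly one. We use two norms:

- $\|h\|_*$ is the largest $L^2$ norm among $h$ and its slices.
- $\|h\|_\Box$ is the largest $L^1$ norm of a section of $h$.

Define

$$A(w)=\sum_iw(i)P_i,\qquad D(h)=\sum_{i_1,\dots,i_n\text{ distinct}}h(i_1,\dots,i_n)\,(P_{i_1}-\tau I)\cdots(P_{i_n}-\tau I).$$

We compare these matrices with standard operators on the Fock space $\mathcal F=\bigoplus_{n\ge0}L^2([k]^n)$; see [3, 16]. For $v\in\mathcal F$, obtain $v[i]\in\mathcal F$ by dropping the component $n=0$ and fixing the first argument at $i$. Let $l(w)v=w\otimes v$, so that $l(w)^*v=\int w(i)v[i]$. Let $\Lambda(w)$ multiply by $w(i_1)$ and annihilate the component $n=0$.

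Identify $L^2([k];\mathcal F)$ with the components $n\ge1$ of $\mathcal F$. The analogue of $\Phi$ is the map $\mathsf F:L^2([k];\mathcal F)\to\mathcal F$ given by

$$\mathsf Fx=x+\int x(i),\qquad (\mathsf F^*v)(i)=v[i]+v. \tag{2}$$

Set

$$\mathsf A(w)=\mathsf Fw\mathsf F^*=l(w)+l(w)^*+\Lambda(w)+\int w .$$

For disjoint sets $R_a$, the operators $\mathsf A(1_{R_a})$ are freely independent free Poisson elements of rates $\tau|R_a|$. The vacuum state is a faithful trace on their algebra.

If $x$ is supported on $R$, then (2) gives $\big|\|\mathsf Fx\|-\|x\|\big|\le\sqrt{\tau|R|}\,\|x\|$. After decreasing $\alpha$, the nonzero spectrum of $\mathsf A(1_R)$ therefore also lies in $[\alpha,1/\alpha]$ for $|R|\le\bar\gamma r$. Let $\mathsf Q_R$ project onto its kernel.

The Wick product is the linear map defined by

$$\begin{aligned}\mathsf D(w_1\otimes\cdots\otimes w_n)={}&\sum_{p=0}^n l(w_1)\cdots l(w_p)\,l(w_{p+1})^*\cdots l(w_n)^*\\&+\sum_{p=1}^n l(w_1)\cdots l(w_{p-1})\,\Lambda(w_p)\,l(w_{p+1})^*\cdots l(w_n)^*.\end{aligned}\tag{3}$$

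For general $h$, each term of the first sum acts on the leading tensor factors as an integral operator with kernel $h$. Each term of the second is a direct sum of such operators, whose kernels are slices of $h$. Bounding operator norms by Hilbert–Schmidt norms gives

$$\|\mathsf D(h)\|\le(2n+1)\|h\|_*. \tag{4}$$

Multiplying out (3) also gives the recursion

$$\Big(\mathsf A(w)-\int w\Big)\mathsf D(w_1\otimes h)=\mathsf D(w\otimes w_1\otimes h)+\mathsf D(ww_1\otimes h)+\Big(\int ww_1\Big)\mathsf D(h). \tag{5}$$

## B Two properties of random designs

### B.1 Comparison with the free model

An *expression of complexity $K$* is a matrix

$$X=f\big(A(1_{R_1}),\dots,A(1_{R_K})\big)+\sum_{n\le K}D(h_n).$$

Here the $R_a$ are disjoint sets of total measure at most $K$. The noncommutative polynomial $f$ has degree and coefficients bounded by $K$. Each $h_n$ is a linear combination of indicators of products of the $R_a$, and $|h_n|\le K$. Let $\mathsf X$ be the same expression in $\mathsf A$ and $\mathsf D$.

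**Lemma B.1** *For every integer $K$, with high probability all expressions of complexity $K$ satisfy $\|X\|\le\|\mathsf X\|+1/K$.*

*Proof.* We use the strong asymptotic freeness theorem of [9, Section 4.2]. Evaluate a fixed self-adjoint polynomial at an $N\times N$ GOE matrix and at any sequence of uniformly bounded deterministic matrices. For every $\delta>0$, almost surely for large $N$, its spectrum lies within $\delta$ of the spectrum obtained by replacing the GOE matrix with a semicircular element free from those matrices.

*Polynomials.* First suppose that all $h_n=0$, and fix $f$ and the sets. Put $G_a=[\Psi_i]_{i\in R_a}$. The matrices $G_aG_a^\top$ can be realized as $(K+1)p_0\Gamma p_a\Gamma p_0$. Here $\Gamma$ is a GOE matrix of size $(K+1)m$, and $p_0,p_a$ are disjoint coordinate projections of ranks $m$ and $d|R_a|$.

With a free semicircular element in place of $\Gamma$, these compressions are freely independent free Poisson elements of rates $\tau|R_a|$ [16]. Applying the theorem to $f^*f$ gives $\|f((G_aG_a^\top)_a)\|\le\|\mathsf X\|+o(1)$ in probability. This is uniform in the set sizes, since the deterministic sequence was arbitrary.

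Except with probability $Ke^{-m/2}$, all $\|G_a\|\le\sqrt K+2$. On that event, the norm in question is $O_K(1)$-Lipschitz in the Frobenius metric. By Gaussian concentration, it exceeds $\|\mathsf X\|+\delta$ with probability at most $e^{-c(K,\delta)m}$ for large $m$. This allows a union bound over a finite net of coefficients and over the at most $(Kk+1)^{Kr}$ choices of sets.

With probability at least $1-2ke^{-d/2}$, every $\Psi_i\Psi_i^\top$ lies between $(1\pm O(\sqrt\tau))P_i$. Hence $\|G_aG_a^\top-A(1_{R_a})\|=O_K(\sqrt\tau)$. This proves the polynomial case, for every $K$.

*Wick products.* Define $D'(h)$ by recursion (5), with $A$ in place of $\mathsf A$. The polynomial case applies to $D'$. Also $D'(h)=D(h)$ whenever $h$ is supported on tuples of distinct indices. It remains to make $\|D(h_n)-D'(h_n)\|$ small.

Pad $\bigcup_a R_a$ to $J\lceil Kr/J\rceil$ slots, and split the slots uniformly at random into $J$ equal color classes. Let $h_n^\chi$ be the restriction of $h_n$ to tuples with distinct colors. Then $\mathbb ED'(h_n^\chi)=(1-O_K(1/J))D(h_n)$, where the factor is a scalar.

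For every coloring, $\|h_n-h_n^\chi\|_*=O_K(\sqrt{1/J+\tau})$. By (4) and the polynomial case for the refined sets, $\|D'(h_n-h_n^\chi)\|$ is as small as we wish when $J$ and $r_0$ are large. Since $\|D'(h_n)\|=O_K(1)$, averaging over colorings finishes the proof. ∎

### B.2 A Haagerup inequality

The next lemma is the only place where $d$ must exceed a constant multiple of $\log k$.

**Lemma B.2** *For every $L$ there is $B$ such that, for every $K$, the following holds with high probability. Let $h$ have $n\le L$ arguments. Suppose it is the product of an arbitrary function $a$ of $j$ of them, with $1\le j\le\ell$, and of one-variable functions $w_p$ of the others, with $|w_p|\le1$ and $\int|w_p|\le1$. Then*

$$\|D(h)\|\le B\|a\|_*+\|a\|_\Box/K .$$

*Proof.* Implied constants depend only on $L$. Normalize $\|a\|_\Box=1$, and let $J$ be a large integer.

*Reduction to finitely many functions.* By convexity, we may assume that each $w_p$ takes values in $\{0,\pm1\}$ and has at most $\lceil r\rceil$ nonzero values.

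Round the entries of $a$ to adjacent multiples of $1/J$ by the unbiased form of the Beck–Fiala procedure [5], as follows. For each section of positive dimension, track the sums of $|a|$ and of $a^2$, each interpolated affinely between adjacent multiples. An entry occurs in at most $2^{j+1}$ sums. So the sums containing more than $2^{j+1}$ unrounded entries are fewer than the unrounded entries. Take a mean-zero step that preserves those sums and rounds one more entry, and repeat.

The result $a'$ has mean $a$, and each tracked sum changes by at most $2^{j+1}$. The interpolated square is at most $a^2+|a|/J$. For large $r_0$ we get

$$\|a'\|_\Box\le2,\qquad \|a'\|_*\le\|a\|_*+2/\sqrt J .$$

Thus $a'$ has at most $2Jr^\ell$ nonzero entries, and each slice has at most $N=2Jr^{\ell-1}$. There are $\exp(O(Jr^\ell\log(Jk)))$ choices of $a'$ and the $w_p$.

Put $p=m/J$ and $\delta=\sqrt{p/m}+\sqrt{N\log^3m/m}$. Since $m\ge Cr^\ell\log k$, we have $\delta\le2/\sqrt J$ for large $C$. We will show, for each fixed rounded choice, that

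$$\big(\mathbb E\|D(h)\|^p\big)^{1/p}\lesssim\|a'\|_*+\delta. \tag{6}$$

Markov's inequality then gives this bound with failure probability $e^{-p}$, which allows a union bound. Averaging over $a'$ and taking $J$ large in terms of $K$ proves the lemma.

*Decoupling.* Color $[k]$ independently with $n$ colors. Then $D(h)$ is $n^n$ times the expectation of its restriction to tuples whose $q$th index has color $q$ for all $q$. Restriction does not increase our norms. We may therefore assume that different positions use disjoint sets of blocks.

We have $P_i=\mathbb E[\Psi_i\Psi_i^\top\mid W_i]$. For an independent copy $\Psi_i'$, we also have $\tau I=\mathbb E\Psi_i'\Psi_i'^\top$. Moreover, $\Psi_i\Psi_i^\top-\Psi_i'\Psi_i'^\top$ has the same law as $\Psi_i\Psi_i'^\top+\Psi_i'\Psi_i^\top$. By Jensen's inequality, we can replace each $P_i-\tau I$ by $\Psi_i\Psi_i'^\top$ at the cost of a factor $2^n$.

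Each position carrying a one-variable function now contributes an independent matrix whose norm is $O(1)$ in $L^p$. Condition on these matrices and normalize them. It remains to bound

$$\sum a'(i_1,\dots,i_j)\,M_0\Psi_{i_1}\Psi_{i_1}'^\top M_1\cdots\Psi_{i_j}\Psi_{i_j}'^\top M_j$$

for fixed contractions $M_q$.

*The decoupled sum.* For a centered Gaussian matrix $X$, put

$$\sigma^2=\max(\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|),\qquad \sigma_*^2=\sup_{\|u\|=\|u'\|=1}\mathbb E\langle u,Xu'\rangle^2 .$$

Let $v^2$ be the norm of the covariance matrix of its entries. If its dimensions are polynomial in $m$, then [4, Corollary 2.2 and Lemma 2.5] give

$$(\mathbb E\|X\|^p)^{1/p}\lesssim\sigma+v\log^{3/2}m+\sigma_*\sqrt p. \tag{7}$$

Write $|X|=\|X\|_F/\sqrt m$. All matrices below have $m$ columns, so $|X|\le\|X\|$. Since $p\le m$, Gaussian concentration gives $(\mathbb E|X|^p)^{1/p}\le(\mathbb E|X|^2)^{1/2}+O(v)$.

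For $0\le q\le j$, let $Y_q$ be the column of $m\times m$ blocks, indexed by $(i_1,\dots,i_q)$, with entries

$$\tau^{q/2}\sum_{i_{q+1},\dots,i_j}a'(i_1,\dots,i_j)\,M_q\Psi_{i_{q+1}}\Psi_{i_{q+1}}'^\top\cdots M_j .$$

Omit identically zero blocks. We must bound $Y_0$, and we know that $\|Y_j\|\le\|a'\|_2$.

Let $Y_{q,i}$ be $\tau^{-1/2}$ times the part of $Y_q$ with $i_q=i$. It is a matrix of the same kind, built from a slice of $a'$. Put $\mu_q=\max_i\|Y_{q,i}\|$. We pass from $Y_q$ to $Y_{q-1}$ in two conditionally Gaussian steps.

First, multiply each block of $Y_{q,i}$ by $\Psi_i'^\top$ and stack over $i$, obtaining $X$. Then $\mathbb EX^\top X=Y_q^\top Y_q$. The matrix $\mathbb EXX^\top$ is block diagonal in $i$, and its $i$th block is a Gram matrix of trace $|Y_{q,i}|^2$ tensored with $I_d$. Each $\Psi_i'$ occurs in at most $N$ blocks. Hence

$$\sigma\le\max\big(\|Y_q\|,\max_i|Y_{q,i}|\big),\qquad \sigma_*\le\mu_q/\sqrt m,\qquad v\le\mu_q\sqrt{N/m}.$$

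Second, multiply the blocks of $X$ by the corresponding $\Psi_i$ and sum over $i$, obtaining $X'$. Then $\mathbb EX'^\top X'=X^\top X$, and $\mathbb EX'X'^\top$ is a Gram matrix of trace $|X|^2$ tensored with $I_m$. Hence

$$\sigma\le\|X\|,\qquad \sigma_*\le\|X\|/\sqrt m,\qquad v\le\|X\|\sqrt{N/m}.$$

Applying $M_{q-1}$ to each block of $X'$ gives $Y_{q-1}$. Writing $\langle\cdot\rangle_p$ for the $L^p$ norm of a random variable, we obtain

$$\begin{aligned}\langle\|Y_{q-1}\|\rangle_p&\lesssim\big\langle\|Y_q\|+\max_i|Y_{q,i}|+\delta\mu_q\big\rangle_p,\\ \langle|Y_{q-1}|\rangle_p&\le\langle|Y_q|\rangle_p+O(\delta)\,\langle\|Y_q\|+\mu_q\rangle_p.\end{aligned}\tag{8}$$

Each maximum has at most $2Jr^\ell\le e^p$ terms, so it can be taken outside $\langle\cdot\rangle_p$ at the cost of a constant factor. The same inequalities hold for every section of $a'$, and all sections have $L^2$ norm at most 2.

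We now apply (8) three times.

1. By induction on the number of arguments, the first line bounds all the operator norms by $O(1)$ in $L^p$.
2. The second line, applied to slices, then gives $\langle|Y_{q,i}|\rangle_p\le\|a'\|_*+O(\delta)$.
3. Substituting these bounds in the first line gives (6). ∎

## C The main inequality

Let $Z\subseteq[k]$ have measure at most $\gamma+2\varepsilon$, and put $z=1_Z$. Take a family of disjoint sets, called *cells*, which need not cover $[k]$. Let $\pi$ equal the density of $Z$ on each cell and zero outside the cells. Thus $\pi$ is the orthogonal projection of $z$ onto the span of the cell indicators. Put

$$\xi=z-\pi,\qquad \gamma_0=\varepsilon+\int\xi,\qquad \kappa=\frac1{1+(c-1)\pi},\qquad \lambda=c\kappa\pi,$$

where $c$ solves $c\gamma_0+\int\lambda=1$. The left side increases with $c$. It is at most $c\bar\gamma$ for $c\ge1$, and it is at least $c\varepsilon$. Hence $\varrho^2\le c\le1/\varepsilon$. We have

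$$0\le\lambda\le1,\quad \int\lambda\le1-\varepsilon,\quad |\xi|\le1,\quad \|\xi\|_2\le1,\quad \int|\xi|\le2 .$$

A *test* of length $n$ is a product $w_1\otimes\cdots\otimes w_n$ of the following kind. Between 1 and $\ell$ of its factors are *hidden*, each of the form $f(\pi)\xi$ with $|f|\le1$. All other factors equal $\lambda$.

**Lemma C.1** *For each $\eta\in(0,\varepsilon]$ there are $L$ and $\eta_1>0$, independent of the cells, with the following property. Let $u$ be a unit vector with $\|Q_Zu\|\le\eta_1$. Suppose that $|\langle u,D(h)u\rangle|\le\eta_1$ for all tests $h$ of length at most $L$. Then*

$$H=\{\pi>1-\eta/4\}\quad\text{satisfies}\quad \|Q_Hu\|\le\eta,\qquad |H\setminus Z|\le\eta r/2 .$$

*Here we assume the conclusions of Lemmas 2.1 and B.1, with $K$ large in terms of $\eta$ and of the number and total measure of the cells.*

*Proof.* The bound on $|H\setminus Z|$ follows from the definition of $\pi$. In particular $|H|\le\bar\gamma r$.

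We first work in the free model, with a vector $y$ satisfying $\mathsf Q_Zy=0$. Call a quadratic form in $y$ *negligible* if it equals $\sum_hc_h\langle y,\mathsf D(h)y\rangle$, summed over tests. The coefficients must not depend on $y$, and those of length $n$ must have total absolute value $O(n^\ell)$. Implied constants depend only on $t,\gamma,\varepsilon,\eta$. By (4), a test of length $n$ satisfies

$$\|\mathsf D(h)\|\le(2n+1)(1-\varepsilon)^{(n-\ell-1)/2},$$

so these series converge uniformly. Write $\equiv$ for equality up to a negligible form. Steps 1–4 show that $\|\mathsf Q_Hy\|^2$ is at most a negligible form.

For these steps, add to $Z$ a new point of measure $\varepsilon$ lying outside all cells. The vector $y$ stays in the original Fock space. This changes neither $\|\mathsf Q_Hy\|$ nor, by (3), any value $\langle y,\mathsf D(h)y\rangle$. Now

$$\int z=\gamma_0+\int\pi\le\varrho^{-2},\qquad \int f(\pi)\xi=f(0)\gamma_0 .$$

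*Step 1: a family of weighted ridge solutions.* For small real $\zeta$, let $w=\lambda+\zeta\kappa\xi$. Then $\|w\|_2<1$ and $1-\int w=\gamma_0(c-\zeta)$. Define

$$b=(1+l(w)^*)^{-1}y,\qquad v=(1+l(w))^{-1}(1-\Lambda(w))b,\qquad g(i)=b[i]+v .$$

We claim that

$$\mathsf F^*v=(1-w)g,\qquad y=\gamma_0(c-\zeta)v+\mathsf F(wg). \tag{9}$$

For the first identity, fix the first argument in $(1+l(w))v=(1-\Lambda(w))b$. For the second, compute

$$\mathsf F(wg)=\Lambda(w)b+l(w)v+l(w)^*b+\Big(\int w\Big)v=(b-v)+(y-b)+\Big(\int w\Big)v .$$

Let $v_j$ and $g_j$ be the coefficients of $\zeta^j$ in $v$ and $g$. With $\nu=\kappa^2\pi(1-\pi)$, set

$$E_{jj'}=\gamma_0\langle v_j,v_{j'}\rangle+\int\nu\,\langle g_j,g_{j'}\rangle,\qquad 0\le j,j'<t .$$

*Step 2: orthogonality.* By (3), $v=\sum_n(-1)^n\mathsf D(w^{\otimes n})y$. Let primes denote evaluation at a second parameter $\zeta'$. For any function $\phi$,

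$$\begin{aligned}\int\phi\,\big(\langle g',g\rangle-\langle v',v\rangle\big)&=\langle b',\Lambda(\phi)b\rangle+\langle b',l(\phi)v\rangle+\langle v',l(\phi)^*b\rangle\\&=\sum_{n,n'}(-1)^{n+n'}\langle y,\mathsf D(w'^{\otimes n'}\otimes\phi\otimes w^{\otimes n})y\rangle .\end{aligned}$$

The three terms correspond to the three roles that $\phi$ can play in (3).

Take $\phi=f(\pi)\xi$ with $f=O(1)$. The coefficient of $\zeta^j\zeta'^{j'}$ involves words with $j+j'+1\le\ell$ hidden factors. Therefore

$$\int f(\pi)\xi\,\langle g_j,g_{j'}\rangle\equiv f(0)\gamma_0\langle v_j,v_{j'}\rangle. \tag{10}$$

By (9),

$$\langle v',y\rangle=\gamma_0(c-\zeta)\langle v',v\rangle+\int(1-w')w\,\langle g',g\rangle .$$

Using $\lambda(1-\lambda)=c\nu$ and $\xi^2=\pi(1-\pi)+(1-2\pi)\xi$, we find

$$(1-w')w=(c-\zeta\zeta')\nu+\big[\zeta\kappa(1-\lambda)-\zeta'\kappa\lambda-\zeta\zeta'\kappa^2(1-2\pi)\big]\xi .$$

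The bracket equals $\zeta-\zeta\zeta'$ at $\pi=0$, and $\langle v',y\rangle$ does not depend on $\zeta$. Comparing coefficients and using (10) gives $cE_{jj'}\equiv E_{j-1,j'-1}$ for $j\ge1$, where $E_{j-1,-1}=0$. By symmetry,

$$E_{jj'}\equiv0\quad(j\ne j'),\qquad E_{jj}\equiv c^{-j}E_{00}. \tag{11}$$

*Step 3: using $\mathsf Q_Zy=0$.* Take bounded reals $\beta_0,\dots,\beta_{t-1}$, and put $\beta_t=0$. Define

$$\bar v=\sum\beta_jv_j,\qquad \bar g=\sum\beta_jg_j,\qquad \tilde g=\sum(\beta_j-\beta_{j+1})g_j .$$

Since $1-w=\kappa(1-z)+(1-\zeta)\kappa\xi$, the first identity in (9) gives

$$\mathsf F^*\bar v=\kappa(1-z)\bar g+\kappa\xi\tilde g. \tag{12}$$

Outside $Z$ we have $w=\kappa\pi(c-\zeta)$. Also, $y$ is the image under $\mathsf F$ of a function supported on $Z$. Put $\vartheta=\varrho(\varrho-1)$. Divide the second identity in (9) by $c-\zeta$, and combine its coefficients with weights $\vartheta\beta_j$. This produces an $\mathcal F$-valued function $x$ with

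$$\mathsf Fx=-\vartheta\gamma_0\bar v,\qquad x=\vartheta\kappa\pi\bar g\ \text{ outside }Z .$$

Let $V=\gamma_0\|\bar v\|^2+\int(1-z)\kappa^2\pi\|\bar g\|^2$. Pairing (12) with $x$ yields

$$\vartheta V=-\int\kappa\xi\,\langle\tilde g,x\rangle. \tag{13}$$

Next, (2) gives $\|x\|\le\vartheta\gamma_0\|\bar v\|+\int\|x(i)\|$. Choose weights $q=\vartheta\pi$ outside $Z$ and $q=\varrho-(\varrho-1)\pi$ on $Z$. They satisfy

$$\vartheta\gamma_0+\int q\le(\vartheta+\varrho)\int z\le1 .$$

By Cauchy–Schwarz, $\int\|x(i)\|^2\le\vartheta V+\int_Z\|x(i)\|^2/q$. Equivalently,

$$\int p\,\|x(i)\|^2\le\vartheta V,$$

where $p=1$ outside $Z$ and $p=(\varrho-1)(1-\pi)/q$ on $Z$. Where $p$ vanishes, so does $\xi$, and we read $\xi^2/p$ as zero. Applying Cauchy–Schwarz to (13) now gives

$$\vartheta V\le\int\frac{\kappa^2\xi^2}{p}\|\tilde g\|^2=\int\kappa^2\Big[\frac{\varrho}{\varrho-1}z(1-\pi)-\pi\xi\Big]\|\tilde g\|^2. \tag{14}$$

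We have $(1-z)\kappa^2\pi=\nu-\kappa^2\pi\xi$ and $z\kappa^2(1-\pi)=\nu+\kappa^2(1-\pi)\xi$. So (10) and (11) turn (14) into

$$\Big[(\varrho-1)^2\sum_j\beta_j^2c^{-j}-\sum_j(\beta_j-\beta_{j+1})^2c^{-j}\Big]E_{00}\le\text{a negligible form}. \tag{15}$$

*Step 4: the threshold.* Let $\Sigma$ be the $t\times t$ shift matrix, $(\Sigma\omega)_j=\omega_{j+1}$. With $\beta_j=c^{j/2}\omega_j$, the bracket in (15) equals

$$(\varrho-1)^2\|\omega\|^2-\|(I-\sqrt c\,\Sigma)\omega\|^2 .$$

The inverse of $I-\sqrt c\,\Sigma$ has nonnegative entries that increase with $c$. Hence the least singular value of $I-\sqrt c\,\Sigma$ is at most that of $I-\varrho\Sigma$. For $\omega_j=t-j$,

$$\|(I-\varrho\Sigma)\omega\|^2=(\varrho-1)^2\|\omega\|^2-\varrho t\big((\varrho-1)t-1\big).$$

The subtracted term is positive precisely because $\varrho>1+1/t$. Choosing $\omega$ to be a unit least singular vector of $I-\sqrt c\,\Sigma$ therefore makes the bracket at least a positive constant. Thus $E_{00}$ is at most a negligible form.

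At $\zeta=0$, (9) reads $y=c\gamma_0v_0+\mathsf F(\lambda g_0)$. Outside $H$ we have $\lambda\le4c^2\nu/\eta$. By (2) and $\int\lambda\le1$,

$$\|\mathsf Q_Hy\|\le c\gamma_0\|v_0\|+2\Big(\int_{H^c}\lambda\|g_0\|^2\Big)^{1/2}=O\big(\sqrt{E_{00}}\big).$$

*Step 5: return to matrices.* We have shown that $\|\mathsf Q_Hy\|^2\le\langle y,\mathsf Ny\rangle$ whenever $\mathsf Q_Zy=0$. Here $\mathsf N=\sum c_h\mathsf D(h)$ has norm $O(1)$. Reversed tests are tests, so we may take $\mathsf N$ symmetric.

Split a general vector along $\mathsf Q_Z$ and bound the cross terms by the arithmetic–geometric mean inequality. For a constant $C_1$ this gives

$$\mathsf Q_H\preceq\mathsf N+C_1\mathsf Q_Z+(\eta^2/8)I .$$

Truncate $\mathsf N$ at a large constant length $L$. For $R\in\{H,Z\}$, replace $\mathsf Q_R$ by $(I-\alpha\mathsf A(1_R))^L$. This power is within $(1-\alpha^2)^L$ of the projection, both in the free model and for the matrices.

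Lemma B.1 transfers the resulting inequality. Indeed, if $0\preceq\mathsf X\preceq C_2I$, then applying it to $C_2I-X$ gives $X\succeq-I/K$. For large $L$ and $K$ we conclude that

$$\|Q_Hu\|^2\le\sum_{\text{length}(h)\le L}c_h\langle u,D(h)u\rangle+C_1\|Q_Zu\|^2+\eta^2/2 .$$

The right side is at most $\eta^2$ when $\eta_1$ is small enough. ∎

## D Proof of Proposition 3.3

Take $L,\eta_1$ from Lemma C.1 and $B$ from Lemma B.2. Set

$$N=\lceil2\ell(2L+3)/\eta_1\rceil,\qquad \beta=\min\{N^{-2},\ \eta/(2L^2N)\}.$$

We first describe a process that knows $S$, and then remove that knowledge by enumeration.

The process maintains a set $U\supseteq T$ and a family of cells, some of which partition $U$. It uses $Z=S\cup U$, so $\pi=1$ and $\xi=0$ on $U$. Initially $U=T$, and $U$ is the only cell. It stops when all tests of length at most $L$ satisfy $|\langle u,D(h)u\rangle|\le\eta_1$.

*One round.* Suppose a test violates this bound. Let its hidden factors be $f_1\xi,\dots,f_j\xi$, where each $f_p$ is a function of $\pi$. Replacing their product by an arbitrary function $a$ on $[k]^j$ defines a linear functional

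$$a\longmapsto\langle u,D(h)u\rangle=\int\Theta a .$$

The array $\Theta$ can be computed from $\Phi$, $u$, $\lambda$, the length of the test and the positions of its hidden factors.

By Lemma B.2 and duality, we can write $\Theta=\Theta_0+\sum_{p=1}^j\Theta_p+\Theta'$, where

$$\|\Theta_0\|_2+\int\mu\le2B,\qquad \mu(i)=\sum_{p=1}^j\big\|\Theta_p|_{i_p=i}\big\|_2,\qquad \Big|\int\Theta'a\Big|\le\frac{2\|a\|_\Box}K\ \text{ for all }a .$$

Such a decomposition can be found by convex programming of polynomial size. The factor two leaves room for an approximate solution.

Let $U'=\{\mu>2B/\beta\}$, which has measure at most $\beta$. Let $\bar\Theta$ be the restriction of $\Theta-\Theta'$ to tuples avoiding $U'$. Since $\int_{[k]\setminus U'}\mu^2\le4B^2/\beta$,

$$\|\bar\Theta\|_2\le B':=2B(1+\ell/\sqrt\beta).$$

Restrict the hidden factors to the complement of $U'$, one at a time. There are two cases.

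*Case 1: some restriction changes the value by at least $\eta_1/(2\ell)$.* Replace $U$ by $U\cup U'$, and reset the cells to the single cell $U$.

*Case 2: no restriction does.* If $K\ge2^{\ell+3}/\eta_1$, then

$$\Big|\int\bar\Theta\,(f_1\xi\otimes\cdots\otimes f_j\xi)\Big|\ge\eta_1/4 .$$

View $\bar\Theta$ as an operator from $L^2([k])$ to $L^2([k]^{j-1})$. Then $\|\bar\Theta(f_1\xi)\|_2\ge\eta_1/4$, and the squared singular values sum to at most $B'^2$. In any singular value decomposition, some unit right singular vector $\phi$ therefore has

$$\Big|\int\phi f_1\xi\Big|\ge\rho:=\eta_1/(4B').$$

Set $\phi$ to zero where $|\phi|>4/\rho$, and round its other values toward zero to multiples of $\rho/8$. Each operation changes the integral by at most $\rho/4$. The resulting function $\tilde\phi$ takes $O(\rho^{-2})$ values, and its support has measure at most $64/\rho^2$.

Split every cell according to the value of $\tilde\phi$. Outside the old cells, make each nonzero level set of $\tilde\phi$ a new cell. The function $\tilde\phi f_1$ has norm at most one and lies in the span of the new cell indicators. Hence $\|\pi\|_2^2$ increases by at least $\rho^2/4$.

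*Termination.* Since $\|\pi\|_2\le1$, at most $4/\rho^2$ consecutive rounds fall under Case 2.

Each round in Case 1 supplies a product function $h_a$ with $|\langle u,D(h_a)u\rangle|\ge\eta_1/(2\ell)$. All its factors have $L^2$ and supremum norm at most one. One factor is supported on $U'\setminus U$. These sets are disjoint across rounds and have measure at most $\beta$.

Suppose $N$ such rounds share the same length and the same position of that factor. Choose signs so that their values add up, and put $h=\sum\pm h_a$. Slices at that position have norm at most one, by disjointness. All other slices, and $h$ itself, have norm at most $N\sqrt\beta\le1$. Lemma B.1 and (4) give

$$2L+3\le N\eta_1/(2\ell)\le\|D(h)\|\le2L+2,$$

a contradiction. So Case 1 occurs fewer than $L^2N$ times, and $|U\setminus T|\le\eta r/2$ throughout. In particular, $Z$ always has measure at most $\gamma+2\varepsilon$.

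The bounds on the number of rounds, and on the number and measure of all sets created, do not depend on $K$. We can therefore choose $K$ last, large enough for every use of Lemmas B.1, B.2 and C.1 above.

When the process stops, $\|Q_Zu\|\le\|Q_{S\cup T}u\|\le\eta_1$. Lemma C.1 gives $H\supseteq U$ with $\|Q_Hu\|\le\eta$ and $|H\setminus(S\cup T)|\le\eta r$.

*Enumeration.* The process uses $S$ only through the following choices in each round:

- the size of $Z$ and of its intersection with each cell, which determine $\pi$ and $\lambda$;
- whether to stop, and otherwise the length and hidden positions of the test;
- the case, and the index of the singular vector.

There are constantly many rounds and polynomially many choices in each. Enumerate all sequences that respect the bounds above. Let $\mathcal H(T,u)$ consist of $T$ and all the resulting sets $H$. ∎

## E Proof of Theorem 3.1

Choose $\beta_1\in(0,\varepsilon]$ such that $\exp(-\alpha\varepsilon/(2\beta_1))\le\eta_0^2/2$. Apply Proposition 3.3 with

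$$\eta=\min\{\eta_0/2,\ \varepsilon\beta_1/2\},$$

and decrease $\eta_1$ so that $\eta_1\le\eta_0$. Fix a design satisfying that proposition and Lemma 2.1.

Fix $y$ and a set $S$ with $|S|\le s$. Let $x$ be the least-squares fit on $S$, and put $e=y-\Phi x$. It suffices to approximate these vectors $x$. Indeed, any $x'$ supported on $S$ satisfies $\|e\|\le\|y-\Phi x'\|$ and $\|x'-x\|_\Phi\le\alpha^{-1/2}\|y-\Phi x'\|$. This also settles the case $r<r_0$.

Call $T$ *valid* if $|T\setminus S|\le\varepsilon r$, and *finished* if $\|Q_Ty\|\le\|e\|/\eta_1$. If $T$ is both, Lemma 2.1 shows that its least-squares fit $x^T$ satisfies

$$\|x^T-x\|_\Phi\le\alpha^{-1/2}(1+1/\eta_1)\|e\| .$$

Truncation to $s$ blocks at most doubles this error. Now consider an iteration that starts from a valid, unfinished $T$.

*Step 2 rarely adds a wrong block.* Here $\|\Phi(x^G-x)\|\le2\eta_0\|Q_Ty\|$. By Lemma 2.1,

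$$\sum_{i\in G\setminus S}\|\Phi_ix_i^G\|^2\le4\eta_0^2\alpha^{-1}\|Q_Ty\|^2 .$$

On the other hand, $\|\sum_{i\in G\setminus T}\Phi_ix_i^G\|\ge\|Q_Ty\|-\|Q_Gy\|\ge\|Q_Ty\|/2$. Hence

$$\sum_{i\in G\setminus T}\|\Phi_ix_i^G\|^2\ge\alpha\|Q_Ty\|^2/4 .$$

The sampled block lies outside $S$ with probability at most $16\eta_0^2/\alpha^2=\varepsilon/4$.

*Step 3 makes large progress.* The vector $u=Q_Ty/\|Q_Ty\|$ satisfies $\|Q_{S\cup T}u\|\le\eta_1$. Let $H$ be a set supplied by Proposition 3.3, so that $\|Q_Hy\|\le\eta\|Q_Ty\|$. We claim that $|H\setminus T|>\beta_1r$.

Suppose not. We use the standard analysis of greedy selection, as in [6]. At any stage of step 1, Lemma 2.1 applied to $G\cup H$ gives

$$\sum_{i\in H\setminus G}\|P_iQ_Gy\|^2\ge\alpha\big(\|Q_Gy\|^2-\|Q_Hy\|^2\big).$$

Each greedy step therefore removes at least a fraction $\alpha/(\beta_1r)$ of this excess, as long as it is positive. At the end,

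$$\|Q_Gy\|^2\le\big(\eta^2+e^{-\alpha\varepsilon/(2\beta_1)}\big)\|Q_Ty\|^2\le\eta_0^2\|Q_Ty\|^2 .$$

The algorithm would then have taken step 2. This proves the claim.

*Success probability.* Consider an idealized trial that always picks such an $H$ in step 3. Run it until $T$ is finished or invalid. It takes step 3 at most $1/\beta_1$ times, which adds at most $\eta r/\beta_1\le\varepsilon r/2$ blocks outside $S$. It takes step 2 at most $r$ times, which adds at most $\varepsilon r/4$ such blocks in expectation.

By Markov's inequality, $T$ stays valid with probability at least $1/2$. Every iteration enlarges $T$, and valid sets have fewer than $r$ elements. In that event the trial reaches a valid, finished set.

Let $M$ be the polynomial bound on $|\mathcal H(T,u)|$. An actual trial makes the idealized choice with probability at least $1/M$ each time it takes step 3. It therefore succeeds with probability at least $M^{-1/\beta_1}/2$.

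Run $\lceil2M^{1/\beta_1}(m+k)\rceil$ independent trials. A fixed support is missed with probability at most $e^{-m-k}$. A union bound over the at most $2^k$ supports completes the proof. ∎
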